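\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\Null}{\mathcal P_0^{(r)}}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}

\title{Statistical Tests for Contagion When Hidden Traits Change over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algebraic tests that separate contagion from latent homophily allow hidden traits to be arbitrary, but require them to be static. We ask what it costs to give each actor, in addition, a hidden state that moves among $r$ values. Contagion can still be detected. However, with a fixed number $T>r(r+3)/2$ of time steps, detecting an effect of size $\delta$ takes $\Theta(\delta^{-2r})$ pairs of actors. Longer studies lower the exponent, which we show is of order $\min\{r,\,1+r^2\log(1/\delta)/T\}$. The usual exponent $2$ returns at a sharp threshold, $T=\tau_r\log(1/\delta)$, below which the exponent is at least $4$. We express $\tau_r$ through the set of eigenvalues of stochastic matrices and show that $\tau_r\sim(r/\pi)^2$.
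\end{abstract}

The report that obesity spreads between friends~\cite{cf} met a basic objection: friends may act alike because hidden traits brought them together~\cite{st}. Ver Steeg and Galstyan (VG) answered it with tests that are valid for hidden traits of any complexity~\cite{vg}. With four time steps, their tests detect a simple influence of strength $\delta$ from $O(\delta^{-2})$ pairs, the same order as if nothing were hidden.

These tests assume that, given the traits, each actor's recorded behavior is a Markov chain. Nothing hidden may move. Yet people have moods, habits and spells of illness, and they misreport what they do. A single hidden bit that changes over time turns out to be enough to invalidate the tests. Can they be repaired, and how much data does the repair require?

We show that they can, and we give matching upper and lower bounds on the price. An infinite space of static traits leaves the rate $\delta^{-2}$ intact, but each additional value of a moving hidden state multiplies the sample size by another factor of order $\delta^{-2}$. The reason is that two actors can use their hidden states as clocks, set when the tie was formed, and so act in sequence without communicating. A clock with $r$ states keeps time only for about $r^2$ steps, which is why a long enough study defeats this imitation.

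\section{Model and Method}\label{sec:model}

Alice and Bob are joined by an edge, and we record their actions $A_t,B_t\in\{-1,+1\}$ for $t=1,\dots,T$, where $T\ge2$. All distributions are conditioned on the edge, so the static attributes $R_A,R_B$ have an arbitrary joint law.

An \emph{$r$-state process} is given by a probability row vector $\nu$ and non-negative $r\times r$ matrices $K_+,K_-$ whose sum is stochastic. The entry $K_a(s,s')$ is the probability that an actor in hidden state $s$ takes action $a$ and moves to $s'$. A sequence of actions $x$ then has probability $\nu K_{x_1}\cdots K_{x_T}\one$.

\begin{defn}
The \emph{non-causal models with $r$ hidden states}, $\Null$, are the distributions of $(A,B)$ under which $A$ and $B$ are independent $r$-state processes given $R_A,R_B$. Each actor's $\nu,K_+,K_-$ may depend on that actor's attributes in any way.
\end{defn}

VG's non-causal class $\mathcal P_0$ consists of mixtures of pairs of independent binary Markov chains. It lies in $\mathcal P_0^{(2)}$, and it stays there if actions are misreported, independently over time, at person-specific rates. Chains of order $k$ lie in $\mathcal P_0^{(2^k)}$. Some bound on $r$ is needed: with $r\ge T$ the state can count time, and every distribution is non-causal.

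We measure tests against VG's basic model of influence, $P_\delta$. Alice's actions and $B_1$ are independent fair coins. Afterwards Bob copies Alice's previous action with probability $\delta$, and otherwise tosses a coin. Throughout, we identify a distribution with its density relative to the uniform distribution. Writing $\chi_S(x)=\prod_{t\in S}x_t$ and $B'=(B_2,\dots,B_T)$,
\begin{equation}\label{eq:pdelta}
P_\delta=\prod_{t=2}^T(1+\delta A_{t-1}B_t)=\sum_{S\subseteq\{1,\dots,T-1\}}\delta^{|S|}\chi_S(A)\chi_S(B').
\end{equation}

\begin{defn}
The \emph{sample size} $M^*=M^*(r,T,\delta)$ is the least number of independent pairs for which some test rejects with probability at most $1/3$ under every $Q\in\Null$, and with probability at least $2/3$ under $P_\delta$.
\end{defn}

Unless stated otherwise, asymptotic statements hold $r$ fixed and let $\delta\to0$. We put $\ell=\log(1/\delta)$ and write $\langle\cdot\rangle$ for expectations.

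\subsection{Simple Example}

VG give an observable on four time steps whose mean is $0$ on $\mathcal P_0$ and $-3\delta/16$ under $P_\delta$. It therefore has the same mean, $-3\delta/16$, under the linear part of Eq.~\ref{eq:pdelta},
$$Q=1+\delta\sum_{t}A_{t-1}B_t .$$
We will see that $Q\in\mathcal P_0^{(2)}$ for small $\delta$. With two hidden states, that test can report contagion where there is none.

With six time steps there is a replacement,
\begin{equation}\label{eq:example}
c(A,B)=A_3A_5\,(B_4B_6-B_3B_6-B_4B_5+B_2B_5+B_3B_4-B_2B_4).
\end{equation}
Its mean is $0$ on all of $\mathcal P_0^{(2)}$ and $\delta^2$ under $P_\delta$. It needs on the order of $\delta^{-4}$ pairs. Because $Q$ is within $O(\delta^2)$ of $P_\delta$, no test on six time steps does better.

\subsection{Building Tests from Polynomials}

Suppose $|c|\le b$ and $\langle c\rangle_{P_\delta}-\langle c\rangle_Q\ge\gamma>0$ for all $Q\in\Null$. Chebyshev's inequality for the sample mean of $c$ gives
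\begin{equation}\label{eq:cheb}
M^*\le\lceil12b^2/\gamma^2\rceil .
\end{equation}

To find such observables, describe an $r$-state process by $X=K_++K_-$ and $Y=K_+-K_-$. The only constraints are that $X$ is stochastic and $|Y|\le X$ entrywise. Describe a set of $d$ times by its gaps: for $k\in\mathbb N^d$, let $S(k)=\{t_1,\dots,t_d\}$ with $t_j=\sum_{i\le j}(k_i+1)$. Summing over the actions at all other times,
\begin{equation}\label{eq:moment}
\langle\chi_{S(k)}\rangle=\nu X^{k_1}YX^{k_2}Y\cdots X^{k_d}Y\one .
\end{equation}
A polynomial $p=\sum_kp_kz^k$ in $d$ variables thus defines an observable $h_p=\sum_kp_k\chi_{S(k)}$, which involves the first $\deg p+d$ actions. If $p=\det[f_a(z_j)]_{a,j\le d}$ for univariate polynomials $f_a$, then
\begin{equation}\label{eq:det}
\langle h_p\rangle=\sum_{\sigma}\operatorname{sgn}(\sigma)\,\nu f_{\sigma(1)}(X)Y\cdots f_{\sigma(d)}(X)Y\one ,
\end{equation}
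where $\sigma$ runs over the permutations of $1,\dots,d$.

\begin{lemma}\label{lem:test}
Let $p$ be a real polynomial in $d$ variables with $\deg p+d<T$, with coefficients in $[-1,1]$, and with $p_{k^*}=1$. If $|\langle h_p\rangle|\le\delta^d/2$ for every $r$-state process, then $M^*\le49\,T^{2d}\delta^{-2d}$.
\end{lemma}

\begin{proof}
Take $c=\chi_{S(k^*)}(A)\,h_p(B')$, so that $|c|\le T^d$. Its mean under $P_\delta$ is $\delta^d$. In a non-causal model, given the attributes, $B'$ is an $r$-state process independent of $A$. The mean is then at most $\delta^d/2$, and Eq.~\ref{eq:cheb} applies.
\end{proof}

\subsection{Non-Causal Imitations}

Our lower bounds come from non-causal models that reproduce the first terms of Eq.~\ref{eq:pdelta} exactly. Let $\mathcal M_r$ be the set of mixtures of $r$-state processes for one actor. It is compact and convex, and it contains the uniform density $1$.

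\begin{lemma}\label{lem:imitate}
Let $D\ge0$. Suppose that $1\pm\beta_d\chi_S\in\mathcal M_r$ whenever $S\subseteq\{1,\dots,T\}$ and $1\le|S|=d\le D$. If $T\delta^2\le1/2$ and
\begin{equation}\label{eq:budget}
\sum_{d=1}^D(T\delta)^d\beta_d^{-2}\le\tfrac12,
\end{equation}
then the truncation $Q$ of Eq.~\ref{eq:pdelta} to $|S|\le D$ lies in $\Null$, and $M^*\ge\frac1{18}(T\delta^2)^{-(D+1)}$.
\end{lemma}

\begin{proof}
Give Alice the density $1\pm\beta_d\chi_S(A)$ and Bob the density $1\pm\beta_d\chi_S(B')$, with a common random sign that is part of their attributes. This shows that $1+\beta_d^2\chi_S(A)\chi_S(B')\in\Null$. Mix these models with weights $\delta^d\beta_d^{-2}$, and put the remaining weight, which is at least $1/2$, on the uniform density. The result is $Q$, and $Q\ge1/2$.

The characters are orthonormal, so the chi-square divergence of $P_\delta$ from $Q$ is at most $2\sum_{d>D}T^d\delta^{2d}\le4(T\delta^2)^{D+1}$. The Kullback--Leibler divergence for $M$ pairs is at most $M$ times this. A successful test requires total variation distance at least $1/3$, and hence divergence at least $2/9$ by Pinsker's inequality.
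\end{proof}

We verify the hypothesis by duality. Let $\mathcal K_d$ be the closed convex set of real vectors $u=(u_k)_{|k|\le T-d}$ for which $1+\sum_ku_k\chi_{S(k)}\in\mathcal M_r$. By the separating hyperplane theorem, $1\pm\beta\chi_S\in\mathcal M_r$ for all $|S|=d$ provided that every real polynomial $p$ in $d$ variables of degree at most $T-d$ satisfies
\begin{equation}\label{eq:dual}
\beta\max_k|p_k|\le\Lambda(p),\qquad\text{where }\ \Lambda(p)\equiv\max_{u\in\mathcal K_d}\sum_kp_ku_k .
\end{equation}

\section{Results}\label{sec:results}

We begin with studies of fixed length.

\begin{theorem}\label{thm:fixed}
For fixed $r\ge1$ and $T>r(r+3)/2$, we have $M^*=\Theta(\delta^{-2r})$.
\end{theorem}

This rate is not special to $P_\delta$. Appendix~\ref{app:general} shows that, with about three times as many steps, one observable attains it against all of VG's contagion models that have effect at least $\delta$ and probabilities bounded away from zero.

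Next we let the study grow, and find how time steps can be exchanged for pairs.

\begin{theorem}\label{thm:trade}
Let $r(r+3)/2<T\le\delta^{-o(1)}$, and put $\kappa(a)=\min\{r,\lceil a\,r^2\ell/T\rceil\}$. Then
$$\delta^{-2\kappa(1/50)+o(1)}\le M^*\le\delta^{-2\kappa(10^6)-o(1)} .$$
\end{theorem}

In particular, the exponent is exactly $2r$ as long as $T\le r\ell/50$. It then falls in proportion to $1/T$ until it reaches $2$.

The last step of this fall can be located exactly. Let $\Theta_r$ be the set of all eigenvalues of $r\times r$ stochastic matrices. For $r\ge2$ define
\begin{equation}\label{eq:G}
G_r=\sup_f\frac1{\deg f}\log\frac{\max_{|z|=1}|f(z)|}{\max_{z\in\Theta_r}|f(z)|},\qquad \tau_r=\frac1{2G_r},
\end{equation}
where $f$ runs over non-constant complex polynomials.

\begin{theorem}\label{thm:sharp}
Let $r\ge2$, $\epsilon>0$ and $T\le\delta^{-o(1)}$.
\begin{enumerate}
\item If $T\ge(1+\epsilon)\tau_r\ell$, then $M^*=\delta^{-2+o(1)}$.
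\item If $T\le(1-\epsilon)\tau_r\ell$, then $M^*\ge\delta^{-4+o(1)}$.
\item $G_2=\log(1+\sqrt2)$, and $\log\sec\frac\pi{r+1}\le G_r\le\log\sec\frac\pi r$ for $r\ge3$. Hence $\tau_r\sim(r/\pi)^2$ as $r\to\infty$.
\end{enumerate}
\end{theorem}

For two hidden states and $T\ge6$, these results determine the exponent everywhere except at one point. It is $4$ below $T\approx0.567\log(1/\delta)$ and $2$ above.

\subsection{Hidden Clocks Look Like Contagion}\label{sec:clocks}

\begin{lemma}\label{lem:timers}
If $1\le|S|=d\le r-1$, then $1\pm\beta_d\chi_S\in\mathcal M_r$ for $\beta_d=(4rT)^{-d}e^{-21Td^2/r^2}$.
\end{lemma}

\begin{proof}
Put $q=\lfloor(r-1)/d\rfloor$, so that $r\le(q+1)d$. A \emph{timer} is a Markov chain on at most $q$ states, with a fixed starting state, which at each step either moves among its states, rings, or fails. Let $w(k)$ be the probability that it makes $k$ moves and then rings.

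Take $d$ timers, signs $\sigma_1,\dots,\sigma_d$, and one absorbing state, for a total of at most $r$ states. The actor starts the first timer. When timer $j$ rings, she takes action $\sigma_j$ and starts timer $j+1$. After a failure or the last ring she enters the absorbing state. All her other actions are fair coins.

Given the hidden path, her actions have density $\prod_j(1+\sigma_jx_{t_j})$, where the product is over the ringing times $t_j\le T$. Now choose the signs uniformly, subject to a prescribed value of $\prod_j\sigma_j$. The product of any non-empty proper subset of them has mean zero, so the density becomes
$$1\pm\sum_{|k|\le T-d}w_1(k_1)\cdots w_d(k_d)\,\chi_{S(k)} .$$
Therefore, for any timers,
\begin{equation}\label{eq:timers}
\Big|\sum_kp_k\,w_1(k_1)\cdots w_d(k_d)\Big|\le\Lambda(p).
\end{equation}
We deduce Eq.~\ref{eq:dual} in two cases.

\emph{Case $q\ge3$.} Let $\zeta=e^{2\pi i/q}$. Any $\lambda$ with $|\lambda|\le\cos(\pi/q)$ lies in the convex hull of the powers of $\zeta$, so $\lambda=\langle\zeta^J\rangle$ for some random $J\in\mathbb Z_q$. Consider a timer on $\mathbb Z_q$ started at $0$. With probability $1-1/T$ it adds an independent copy of $J$. Otherwise it rings if it is in state $a$, and fails if it is not. Its ringing law $w_{\lambda,a}$ satisfies
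$$\sum_{a\in\mathbb Z_q}\zeta^aw_{\lambda,a}(k)=\frac1T\big((1-1/T)\lambda\big)^k .$$
By Eq.~\ref{eq:timers}, $|p|\le(qT)^d\Lambda(p)$ on the polydisc of radius $(1-1/T)\cos(\pi/q)$. Since $|k|\le T-1$, Cauchy's estimate gives
$$|p_k|\le e\,(qT)^d\sec(\pi/q)^T\Lambda(p).$$
Finally, $r\le4qd/3$, so $\log\sec(\pi/q)\le7/q^2\le13d^2/r^2$.

\emph{Case $q\le2$.} Use one-state timers that stay with probability $\lambda\in[0,\frac12]$ and ring with probability $\frac12$. Then $w(k)=\lambda^k/2$, so $|p|\le2^d\Lambda(p)$ on $[0,\frac12]^d$. Expand $p$ in the products of Chebyshev polynomials $\prod_j\mathsf T_{k_j}(4z_j-1)$ with $|k|\le T-d$. There are at most $T^d$ terms, and by orthogonality each has a coefficient of size at most $4^d\Lambda(p)$. The coefficients of $\mathsf T_n(4z-1)$ alternate in sign, so their absolute values sum to $|\mathsf T_n(-5)|\le10^n$. Hence
$$|p_k|\le(4T)^d10^T\Lambda(p).$$
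Here $r\le3d$, so $\log10\le21d^2/r^2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:fixed} and~\ref{thm:trade}]
Take $D=\kappa(1/50)-1$. For $d\le D$ we have $d\le r-1$ and $Td/r^2\le\ell/50$. By Lemma~\ref{lem:timers}, the $d$-th term of Eq.~\ref{eq:budget} is at most $(16r^2T^3\delta^{8/50})^d$, which tends to zero. Lemma~\ref{lem:imitate} gives $M^*\ge\frac1{18}(T\delta^2)^{-\kappa(1/50)}$. When $T$ is fixed, $\kappa(1/50)=r$ for small $\delta$.
\end{proof}

\subsection{An Equality Constraint}\label{sec:equality}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Let $f_a(z)=z^{r-a}(z-1)$ for $a=1,\dots,r$. The characteristic polynomial of a stochastic matrix $X$ is divisible by $z-1$, so it is a linear combination of the $f_a$. By the Cayley--Hamilton theorem, the matrices $f_a(X)$ are linearly dependent. The right side of Eq.~\ref{eq:det} is alternating and multilinear in these matrices, so it vanishes. Thus every $r$-state process satisfies
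\begin{equation}\label{eq:V}
\langle h_V\rangle=0,\qquad V(z)=\prod_{j=1}^r(z_j-1)\prod_{i<j}(z_i-z_j).
\end{equation}
This $V$ is the Vandermonde determinant of $z_1,\dots,z_r,1$. Its monomials have distinct exponents in $\{0,\dots,r\}$ and coefficients $\pm1$. The coefficient at $k^*=(r,r-1,\dots,1)$ is $1$, and $\deg V+r=r(r+3)/2$. Lemma~\ref{lem:test} applies with $d=r$.
\end{proof}

For $r=2$ this test is Eq.~\ref{eq:example}. For any $r$, it remains valid if Alice's behavior is unrestricted and only Bob has $r$ states.

No equality has a signal of lower order in $\delta$, however long the study. If $\langle c\rangle_Q=0$ on $\Null$, then Lemma~\ref{lem:timers} and the proof of Lemma~\ref{lem:imitate} show that $c$ is orthogonal to every term of Eq.~\ref{eq:pdelta} with $|S|<r$. When $T\delta^2\le1/2$, Cauchy--Schwarz gives $|\langle c\rangle_{P_\delta}|\le\sqrt2\,(T\delta^2)^{r/2}\|c\|_2$, with the norm taken under the uniform distribution. To benefit from a longer study we turn to inequalities.

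\subsection{Longer Studies Need Fewer Pairs}\label{sec:long}

Eq.~\ref{eq:V} needs $r$ variables because $X$ can have $r$ eigenvalues. We now filter the actions at one frequency, so that only the eigenvalues near that frequency survive. The following lemma, proved in Appendix~\ref{app:count}, says that there are few of these.

\begin{lemma}\label{lem:count}
Let $0<\omega\le1/16$. An $r\times r$ stochastic matrix has at most $8\omega r$ eigenvalues $\lambda$, counted with algebraic multiplicity, for which $\re(e^{-i\omega}\lambda)>1-\omega^2/100$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:trade}]
Let $d=\kappa(10^6)$. If $d=r$, use Sec.~\ref{sec:equality}. Otherwise $Td\ge10^6r^2\ell$, and in particular $T$ is large. Set
$$\omega=\frac d{16r},\qquad\eta=\frac{\omega^2}{100},\qquad m=\Big\lfloor\frac T{2d}\Big\rfloor,\qquad\psi(z)=\frac{1+e^{-i\omega}z}2 .$$
Let $f_a(z)=z^{d-a}\psi(z)^m$ for $a=1,\dots,d$, and
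$$p=\det[f_a(z_j)]=\prod_j\psi(z_j)^m\prod_{i<j}(z_i-z_j).$$
Then $\deg p+d\le T/2+r^2<T$.

\emph{The mean is small.} On the convex set $\Omega=\{|z|\le1,\ \re(e^{-i\omega}z)\le1-\eta\}$ we have $|\psi|^2\le1-\eta/2$, so $|\psi|\le e^{-\eta/4}$. Fix an $r$-state process. List the eigenvalues $\lambda_1,\dots,\lambda_r$ of $X$ with those in $\Omega$ first. By Lemma~\ref{lem:count}, at most $d/2$ lie outside $\Omega$.

Newton interpolation and Cayley--Hamilton give, for any polynomial $f$,
$$f(X)=\sum_{i=1}^rf[\lambda_1,\dots,\lambda_i]\,N_i,\qquad N_i=\prod_{j<i}(X-\lambda_jI),$$
where the brackets denote divided differences. Substituting in Eq.~\ref{eq:det},
\begin{equation}\label{eq:newton}
\langle h_p\rangle=\sum_{i_1,\dots,i_d}\det\big[f_a[\lambda_1,\dots,\lambda_{i_j}]\big]_{a,j}\;\nu N_{i_1}Y\cdots N_{i_d}Y\one .
\end{equation}
In the maximum row sum norm, $\|N_i\|\le2^r$ and $\|Y\|\le1$.

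By the Hermite--Genocchi formula, $|f_a[\lambda_1,\dots,\lambda_i]|$ is at most the maximum of $|f_a^{(i-1)}|$ on the convex hull of the nodes. Each $f_a$ is a product of at most $T$ linear factors, whose values and slopes are bounded by $1$ on the unit disc. By the product rule, every entry of the determinants in Eq.~\ref{eq:newton} is at most $T^r$ in modulus. If $\lambda_{i_j}\in\Omega$, the entries of column $j$ are at most $T^re^{-\eta(m-r)/4}$.

A determinant vanishes unless $i_1,\dots,i_d$ are distinct, and then at least $d/2$ of its columns obey the smaller bound. Consequently, uniformly over $r$-state processes,
\begin{equation}\label{eq:small}
|\langle h_p\rangle|\le T^{O(1)}e^{-\eta T/16}\le T^{O(1)}\delta^{2d},
\end{equation}
because $\eta T/16=Td^2/(409600\,r^2)\ge2d\ell$.

\emph{Some coefficient is large.} Evaluate $p$ at $z_j=e^{i(\omega+j/T)}$. Then $|\psi(z_j)|=\cos(j/2T)$, so $\prod_j|\psi(z_j)|^m\to1$. Also $|z_i-z_j|\ge1/(2T)$ for $i\ne j$. Since $p$ has at most $T^d$ monomials, its largest coefficient $p_{k^*}$ has modulus at least $T^{-O(1)}$.

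Divide $p$ by $p_{k^*}$ and take the real part of each coefficient. Eq.~\ref{eq:small} still holds, and its right side is below $\delta^d/2$ for small $\delta$, since $T\le\delta^{-o(1)}$. Lemma~\ref{lem:test} completes the proof.
\end{proof}

\subsection{A Sharp Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We start with the third statement, which also shows that $0<G_r<\infty$.

\emph{Part 3.} We use the Bernstein--Walsh theorem~\cite[Sec.~5.5]{ransford} in the following form. Let $F\subset\mathbb C$ be compact and convex with more than one point, and let $z\notin F$. Then $\sup_f(\deg f)^{-1}\log(|f(z)|/\max_F|f|)$ is the value at $z$ of the Green function of the complement of $F$ with pole at infinity.

For $\Theta_2=[-1,1]$ this function is $\log|z+\sqrt{z^2-1}|$. Its maximum on the unit circle is $\log(1+\sqrt2)$, at $z=i$. For $r\ge3$, random walks on $\mathbb Z_r$ show that $\Theta_r$ contains the disc of radius $\cos(\pi/r)$, which gives the upper bound.

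For the lower bound, put $\alpha=\pi/r$. The Dmitriev--Dynkin theorem~\cite{dd} states that $|\arg(1-\lambda)|\le\pi/2-\alpha$ for all $\lambda\in\Theta_r\setminus\{1\}$. Hence $e^{-i\alpha}\Theta_r$ lies in $F=\{|z|\le1,\ \re z\le\cos\alpha\}$. The map $z\mapsto(z-e^{i\alpha})/(z-e^{-i\alpha})$ takes the complement of $F$ to a wedge of opening $\pi+\alpha$. It takes $1$ and $\infty$ to points of modulus one, at angles $\alpha$ and $\pi$ from the image of the chord. Opening the wedge to a half-plane sends these points to $e^{i\phi}$ and $-e^{-i\phi}$, up to reflection, where $\phi=\pi\alpha/(\pi+\alpha)=\pi/(r+1)$. The Green function of the upper half-plane is $\log|(a-\bar b)/(a-b)|$, which equals $\log\sec\phi$ at these two points.

\emph{Part 1.} Choose $G'<G_r$ with $(1+\epsilon)G'>G_r$. By Eq.~\ref{eq:G} there is a polynomial $f$, of some degree $n$, with $\max_{|z|=1}|f|=1$ and $\max_{\Theta_r}|f|<e^{-nG'}$. The stochastic matrices form a compact set, so the resolvent of $f(X)$ is uniformly bounded on the circle of radius $e^{-nG'}$. Cauchy's formula gives $\|f(X)^m\|=O(e^{-mnG'})$, uniformly in $X$.

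Take $p=f^m$ with $m=\lfloor(T-2)/n\rfloor$. Since $\max_{|z|=1}|p|=1$, we have $1/T\le\sum_k|p_k|^2\le1$. The observable
$$c=\re\big[h_p(A)\,\overline{h_p(B')}\big]$$
satisfies $|c|\le T$, and its mean under $P_\delta$ is $\delta\sum_k|p_k|^2\ge\delta/T$. For an $r$-state process, $\langle h_p\rangle=\nu p(X)Y\one$. So on $\Null$ the mean of $c$ is $O(e^{-2G'T})=O(\delta^{(1+\epsilon)G'/G_r})=o(\delta/T)$. Eq.~\ref{eq:cheb} gives $M^*=O(T^4\delta^{-2})$. The matching lower bound is Lemma~\ref{lem:imitate} with $D=0$.

\emph{Part 2.} The timers of Sec.~\ref{sec:clocks} spend one state on stopping, which would spoil the constant. We use instead a clock that erases itself by jumping to equilibrium.

Let $\lambda\ne1$ be an eigenvalue of an $r\times r$ stochastic matrix $C$, and let $|\zeta|=1$. Scale an eigenvector $v$ so that $\max_s|v(s)|=1$ and $v(s_0)=\zeta$ for some $s_0$. Let $\mu$ be a stationary row vector of $C$. Then $\mu v=0$. Start in $s_0$ and take
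$$X=(1-1/T)\,C+\tfrac1T\one\mu,\qquad Y=\tfrac1T(\re v)\,\mu .$$
This is an $r$-state process, since $|Y|\le X$. From $\mu X=\mu$ and $\mu v=0$ we get $YX^kY=0$, so all moments in Eq.~\ref{eq:moment} with $d\ge2$ vanish. Also $Xv=(1-1/T)\lambda v$. Hence $\mathcal K_1$ contains the vector
$$u_k=\tfrac1T(1-1/T)^k\re(\zeta\lambda^k),\qquad0\le k<T.$$

Let $p$ be real with $\deg p<T$, and put $\tilde p(z)=p((1-1/T)z)$. The point $1$ is not isolated in $\Theta_r$. Optimizing over $\zeta$ and $\lambda$, and then using Eq.~\ref{eq:G},
$$\Lambda(p)\ge\frac1T\max_{\Theta_r}|\tilde p|\ge\frac{e^{-G_rT}}T\max_{|z|=1}|\tilde p|\ge\frac{e^{-G_rT}}{eT}\max_k|p_k| .$$
By Eq.~\ref{eq:dual} we may take $\beta_1=e^{-G_rT}/(eT)$. Then $T\delta\beta_1^{-2}\le e^2T^3\delta^{\epsilon}\to0$, and Lemma~\ref{lem:imitate} applies with $D=1$.
\end{proof}

\section{Related work}

Shalizi and Thomas showed that latent homophily and contagion are generically confounded~\cite{st}. VG observed that stationary transitions make the non-causal model testable~\cite{vg11}, and developed the equalities, the inequalities and the model $P_\delta$ from which we start~\cite{vg}. Recent sensitivity analyses instead bound the strength of homophily~\cite{clark}. In econometrics, observables whose mean vanishes for every value of a static trait come from functional differencing~\cite{bonhomme}, recently extended to models with feedback~\cite{bdg}. We know of no earlier test for contagion that allows both unrestricted static traits and a moving hidden state, and of no earlier bound on the sample size for this problem.

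The algebra behind Eq.~\ref{eq:V} is known. It is the classical identity of algebraicity for matrices~\cite{df}, shortened by using the eigenvalue $1$. Navascu\'es and V\'ertesi, who credit an earlier observation of Werner, showed that matrix identities give linear constraints on homogeneous matrix product states, and used them to test convex combinations of such states~\cite{nv}. De Lazzari, Motwani and Seynnaeve derived related constraints from the Cayley--Hamilton theorem~\cite{dms}. These works supply exact constraints. Our contribution is to show that Eq.~\ref{eq:V} yields a test with the optimal rate, that approximate constraints overtake it in longer studies, and by how much.

Lower bounds governed by the first unmatched moment are familiar from mixture models~\cite{wy}. Passing by duality to an extremal problem for complex polynomials is a technique used in population recovery~\cite{psw}. The set $\Theta_r$ was studied by Dmitriev and Dynkin~\cite{dd} and determined by Karpelevich~\cite{karp}. Lemma~\ref{lem:count} is an auxiliary estimate in the same spirit, with crude constants. For recent work on the spectra of Markov clocks, see~\cite{koi,bl}.

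\section{Discussion}

Static and moving hidden traits are very different obstacles. Any number of the former can be handled in four time steps at the usual rate. A handful of the latter put weak contagion out of practical reach of a short study, whatever test is used. The remedy is to observe for longer. Near the threshold of Theorem~\ref{thm:sharp}, lengthening the study by a small fraction takes the required number of pairs from at least $\delta^{-4+o(1)}$ to $\delta^{-2+o(1)}$.

Our results have limits. They are asymptotic in $\delta$ and treat pairs as independent. The two hidden states may start with any correlation, but they must then evolve independently, so common external shocks are excluded. The lower bounds apply to every class of alternatives containing $P_\delta$, whereas the upper bounds of Theorems~\ref{thm:trade} and~\ref{thm:sharp} are proved only for $P_\delta$. For $T\le r(r+3)/2$ we give only lower bounds. Finally, the constants in Theorem~\ref{thm:trade} are far apart. We do not know whether, for $r\ge3$, the exponent passes through each of $2r,2r-2,\dots,2$ at a sharp threshold of its own.

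\appendix

\section{Counting Eigenvalues}\label{app:count}

We prove Lemma~\ref{lem:count}. The non-zero eigenvalues of a stochastic matrix come from its irreducible diagonal blocks. By the Perron--Frobenius theorem, each non-zero block is similar to $\rho$ times an irreducible stochastic matrix, with $0<\rho\le1$. If $\lambda$ satisfies the inequality in the lemma, so does $\lambda/\rho$. The claimed bound is additive over blocks, so we may assume that $X$ is irreducible.

Let $s_0,s_1,\dots$ be the stationary chain, with law $\mu$, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues being counted. Schur triangularization in $L^2(\mu)$ gives orthonormal functions $\varphi_1,\dots,\varphi_N$ with $\langle\varphi_j(s_1)\overline{\varphi_j(s_0)}\rangle=\lambda_j$. Put $\Phi=(\varphi_1,\dots,\varphi_N)$ and $\xi_t=e^{-i\omega t}\Phi(s_t)\in\mathbb C^N$. Then
$$\langle|\xi_t-\xi_{t-1}|^2\rangle=2\sum_j\big(1-\re(e^{-i\omega}\lambda_j)\big)\le N\omega^2/50 .$$
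With $m=\lfloor1/\omega\rfloor$, the length $L=\sum_{t=1}^m|\xi_t-\xi_{t-1}|$ therefore satisfies $\langle L^2\rangle\le N/50$.

Call the path $s_0,\dots,s_m$ \emph{repetitive} if it visits at most $(m+1)/2$ states. We claim that a repetitive path has $|\xi_0|\le4L$. Partition $\{0,\dots,m\}$ into consecutive intervals $[a_i,b_i]$, where $b_i$ is the last visit up to time $m$ to the state $s_{a_i}$. The states $s_{a_i}$ are distinct, so
$$\sum_i(b_i-a_i)\ge(m+1)/2\ge1/(2\omega).$$
Since $s_{a_i}=s_{b_i}$ and $\omega(b_i-a_i)\le1$,
$$|\xi_{b_i}-\xi_{a_i}|=|e^{-i\omega(b_i-a_i)}-1|\,|\xi_{a_i}|\ge\tfrac23\,\omega(b_i-a_i)\,(|\xi_0|-L).$$
Summing over $i$ gives $L\ge(|\xi_0|-L)/3$, which is the claim.

Now choose a random set $W$ of states, independent of the path, by including each state independently with probability $4\omega$. Let $\Pi$ be the orthogonal projection of $\mathbb C^N$ onto the orthogonal complement of $\Phi(W)$. Orthonormality of the $\varphi_j$ gives
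$$\langle|\Pi\xi_0|^2\rangle=\langle\operatorname{rank}\Pi\rangle\ge N-4\omega r .$$
If $s_t\in W$ for some $t\le m$, then $\Pi\xi_t=0$ and so $|\Pi\xi_0|\le L$. Thus $|\Pi\xi_0|\le4L$ unless the path is non-repetitive and misses $W$. Given the path, this exception has probability at most $(1-4\omega)^{1/(2\omega)}\le e^{-2}$. Hence
$$N-4\omega r\le16\langle L^2\rangle+e^{-2}\langle|\xi_0|^2\rangle\le(0.32+e^{-2})N\le N/2,$$
and $N\le8\omega r$. \qed

\section{Other Models of Contagion}\label{app:general}

In VG's class $\mathcal P_{[\delta,1]}$, given the attributes, Alice follows her own time-homogeneous Markov chain and $B_1$ is independent of it. Each later $B_t$ is drawn from a fixed kernel depending on $B_{t-1}$ and $A_{t-1}$. Changing $A_{t-1}$ from $-1$ to $+1$ raises the probability of $B_t=+1$ by at least $\delta$.

\begin{theorem}
Let $n=r(r+3)/2$ and $T\ge3n+1$. There is an observable $c$, depending only on $r$, whose mean is zero on $\Null$ and at least $\epsilon^{3n+1}(2\epsilon\delta)^r$ in every model of $\mathcal P_{[\delta,1]}$ whose initial and transition probabilities are all at least $\epsilon$.
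\end{theorem}

For fixed $\epsilon\in(0,\frac12)$ and small $\delta$, this class contains $P_\delta$. By Eq.~\ref{eq:cheb} and Theorem~\ref{thm:fixed}, the minimax sample size against the whole class is $\Theta(\delta^{-2r})$ at fixed $T$.

\begin{proof}
Let $\mathcal A$ be the event that $A_{3n+1}=-1$ and that
$$(A_{3i-2},A_{3i-1},A_{3i})=(-1,-Z_i,Z_i),\qquad i=1,\dots,n,$$
for some $Z\in\{\pm1\}^n$. Put $\tilde B_i=B_{3i+1}$. With $V$ and $k^*$ as in Sec.~\ref{sec:equality}, define
$$c=\one\{\mathcal A\}\,\chi_{S(k^*)}(Z)\,h_V(\tilde B_1,\dots,\tilde B_n).$$
In a non-causal model, given the attributes, $(\tilde B_i)_{i\ge1}$ is independent of $A$. It is an $r$-state process with initial law $\nu X$ and matrices $X^2K_\pm$. So $\langle c\rangle=0$ by Eq.~\ref{eq:V}.

Now fix the attributes in a contagion model. The $2^n$ sequences that make up $\mathcal A$ have the same first action and the same transition counts. By partial exchangeability, as used in~\cite{vg}, $Z$ is uniform given $\mathcal A$.

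The mean of $B_t$ given $B_{t-1}=b$ and $A_{t-1}=\pm1$ is an affine function $F_\pm(b)$, with some slope $\rho_\pm$. The two compositions $F_+\circ F_-$ and $F_-\circ F_+$ have equal slopes, so they differ by a constant, which we call $2\theta$. Evaluating at a fixed point $x\in[-1,1]$ of $F_-$,
$$2\theta=(1-\rho_-)\big(F_+(x)-F_-(x)\big)\ge2\epsilon\cdot2\delta .$$
Given $Z$ and Bob's past, the mean of $\tilde B_i$ is
$$F_{Z_i}\circ F_{-Z_i}\circ F_-(\tilde B_{i-1})=\text{const}+\theta Z_i+\rho\tilde B_{i-1},\qquad\rho=\rho_+\rho_-^2 .$$

Let $S=\{t_1<\dots<t_d\}$ and $t_0=0$. We claim that the mean of $\chi_S(\tilde B)$ given $Z$ is a multilinear polynomial in $Z_1,\dots,Z_{t_d}$ of degree at most $d$, whose part of degree $d$ is
$$\theta^d\prod_{j=1}^d\ \sum_{t_{j-1}<s\le t_j}\rho^{\,t_j-s}Z_s .$$
This follows by induction on $d$, on averaging $\tilde B_{t_d}$ given the past up to $t_{d-1}$. The resulting multiple of $\tilde B_{t_{d-1}}$ contributes only lower degrees, because $\tilde B_{t_{d-1}}^2=1$ when $d\ge2$, and $\tilde B_0$ is independent of $Z$ when $d=1$.

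So for $|S|=r$, the monomial $\chi_{S(k^*)}(Z)$ appears only if each time in $S$ is at least the corresponding time in $S(k^*)$. On the other hand, $k^*$ maximizes every partial sum among the exponent vectors of $V$. Only $S=S(k^*)$ contributes, with coefficient $\theta^r$. Given the attributes, we conclude that
$$\langle c\rangle=P(\mathcal A)\,\theta^r\ge\epsilon^{3n+1}(2\epsilon\delta)^r .$$
Averaging over the attributes preserves this bound.
\end{proof}

\end{document}
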